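\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\cube}{\{0,1\}^n}
\title{Stable Memory Allocation under Feedback:\\ Capacity Limits and a Nearly Optimal Allocator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Valiant's account of the hippocampus, a stable memory allocator (SMA) assigns to each $n$-bit item about $r$ out of $n$ neurons. The assignment has Lipschitz factor $\mu$, and distant items receive distant assignments. Mou, Wang and Wang defined the capacity of an SMA and showed that it can be exponential when the items are fixed in advance. Yet new items in a brain depend on earlier allocations. We ask how much capacity can be guaranteed under such feedback.

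We determine the logarithm of the capacity up to polylogarithmic factors, and find that it is governed by $\mu$ rather than by $r$. For sparse outputs and $\mu$ between a large constant and $r$, the optimal capacity lies between $(n/r)^{\Omega(\mu)}$ and $(n/r)^{O(\mu\log(\mu n/r))}\log n$. When $\mu$ and $r/n$ are constant it is $\Theta(\log n)$, compared with $2^{\Theta(n)}$ without feedback. The upper bound holds for every function, including those that cannot be learned from so few items. If the items must be pairwise distant, the logarithm of the capacity is instead $\min\{\mu n/r,\,r\}$, up to a logarithmic factor.
\end{abstract}

\section{Introduction}
Memories are built from other memories. In the neuroidal model \cite{circuits}, a compound concept is formed from concepts that already have neurons, and the neurons given to it later take part in further compounds. The circuit that allocates neurons therefore receives inputs that depend on its own past outputs.

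Valiant \cite{hippo} proposed that this circuit is the hippocampus, and that it needs three properties: stability, continuity and orthogonality. Mou, Wang and Wang \cite{mww} turned these into a definition and introduced capacity, the number of items for which a random allocator has all three properties with high probability. They proved limits on capacity and gave an allocator with constant Lipschitz factor and capacity $2^{\Omega(n)}$. They treated items that are independent of the allocator, and also allocators that depend on the items. We study the remaining case, in which the items depend on the allocator.

Adaptive inputs have been studied for other randomized maps. Hardt and Woodruff \cite{hw} break linear sketches with polynomially many queries, and Cohen and Stemmer \cite{cs} obtain a nearly optimal number for Euclidean norm estimation. Kapralov, Makarov and Sohler \cite{kms} attack locality sensitive hashing in Hamming space. Barak, Crubill\'e and Dal Lago \cite{bcd} find distant collisions for maps that read only a small part of their input. These attacks use the form of the map, whereas an SMA may be an arbitrary function with an exponentially long description. Boyle, LaVigne and Vaikuntanathan \cite{blv} construct hash functions for gap Hamming distance that resist computationally bounded adversaries. Our bounds are information-theoretic.

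The closest general tools come from Boolean analysis. By Friedgut's theorem \cite{friedgut}, most coordinates of a Lipschitz map between cubes of comparable dimension are close to juntas; Austin \cite{austin} develops this observation for solid cubes. Kelman, Kindler, Lifshitz, Minzer and Safra \cite{kklms} obtain stronger Fourier concentration. These results suggest learning the allocator and then computing a collision, which works when $r$ is proportional to $n$. For sparser outputs, however, learning can require $2^{\Omega(\mu n/r)}$ items.

In this paper we find a near-collision without learning the allocator, and so replace $n/r$ in that exponent by a polylogarithmic factor. Section 2 defines capacity under feedback and relates it to pairwise error probability. Section 3 gives the upper bounds. Section 4 constructs a single allocator that nearly attains them, and Corollary~\ref{cor} collects the results. Proofs are in the Appendix.

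\section{Formulation of SMA under feedback}
\subsection{Feedback and its motivation}
The definition in \cite{mww} assumes nothing about the distribution of items. In the same spirit, we assume nothing about how the rest of the brain forms new items from old allocations. We model it as a \emph{source} that sees which neurons fire but does not see the wiring.

That definition admits arbitrary sets of items, although its authors remark that one may naturally take the items to be pairwise distant. Under feedback the two readings lead to different answers, so we treat both.

\subsection{Mathematical formulation}
Logarithms are binary, $H(\cdot)$ is the binary entropy function, $|x|$ is Hamming weight and $d_H$ is Hamming distance. Fix constants $a,\varepsilon\in(0,\frac12)$, $\kappa\in[0,\frac12)$, $b\in(0,2)$ and $\delta\in(0,1)$. An \emph{item} is a vector $x\in\cube$ with $|x|>\kappa n$.

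\begin{definition}
A function $h:\cube\to\cube$ \emph{serves} a set $S$ of items if, for all $x,z\in S$ and $y\in\cube$,
\begin{align*}
&(1-\delta)r<|h(x)|<(1+\delta)r &&\text{(stability)},\\
&d_H(h(x),h(y))\le \mu\, d_H(x,y) &&\text{(continuity)},\\
&d_H(x,z)>an\ \Longrightarrow\ d_H(h(x),h(z))>br &&\text{(orthogonality)}.
\end{align*}
An \emph{allocator} is a distribution $\mathcal H$ over functions $\cube\to\cube$.
\end{definition}
These are the conditions of \cite{mww}, with their typical choice $A_n=an$ and $B_n=br$.

\begin{definition}
A \emph{source of length $K$} is a randomized procedure that presents at most $K$ items $x_1,x_2,\dots$, and receives $h(x_i)$ before choosing $x_{i+1}$. It may depend on $\mathcal H$, and its computation is unrestricted. It is \emph{oblivious} if it ignores the answers. It is \emph{separated} if, whatever the answers, its items have pairwise distances greater than $an$. We say that $h$ \emph{fails} if it does not serve the set of presented items.

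Let $K_{\rm ad}$ be the largest $K$ for which some allocator fails with probability at most $\frac12$ against every source of length $K$. Define $K_{\rm sep}$ and $K_{\rm obl}$ in the same way for separated and for oblivious sources.
\end{definition}
The threshold $\frac12$ is immaterial. Our sources cause failure with probability $1-\varepsilon$, and our allocator fails with probability tending to zero.

We write $\rho=r/n$, where $r$ is a positive integer, and assume throughout that
\[
n\ge n_0,\qquad \rho\le\rho_0,\qquad 1\le\mu\le n .
\]
The positive constants $n_0,\rho_0,\mu_0,c,C$, and those hidden in asymptotic notation, depend only on $a,b,\kappa,\varepsilon$. The values of $c$ and $C$ may change between statements. The condition $\rho\le\rho_0$ is the sparsity assumption $r/n\ll1$ of \cite{mww}.

\subsection{Relating error probability to capacity under feedback}
Without feedback, pairwise error probability $\varepsilon_0$ gives capacity about $\varepsilon_0^{-1/2}$ \cite[Theorem 1]{mww}. The counterpart under feedback is doubly logarithmic in $1/\varepsilon_0$.

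\begin{theorem}\label{transfer}
Suppose that every function in the support of $\mathcal H$ satisfies stability and continuity at every item, and that each fixed pair of items violates orthogonality with probability at most $\varepsilon_0$. Relabel the output neurons by an independent uniform permutation. The resulting allocator fails against any source of length $K$ with probability at most
\[
K^2(n+1)^{2^K}\varepsilon_0 .
\]
\end{theorem}
After relabeling, the source learns only how many neurons have each firing history. We then count transcripts, as in the description-length argument of adaptive data analysis \cite{dwork}. For $\varepsilon_0=2^{-\Omega(n)}$ the theorem gives capacity $(1-o(1))\log n$. Section 3 shows that this order cannot be improved in general.

\subsection{A simple example}
The first allocator of \cite{mww} selects $2r$ hidden coordinates, adds a fixed random bit to each, and sets all other outputs to zero. Its oblivious capacity is exponential, but three items defeat it. A source presents a uniform vector $x$ and its complement, whose outputs differ exactly on the hidden coordinates. It then presents a vector that agrees with $x$ there and is uniform elsewhere. With high probability this item is far from $x$, and it has the same output. Theorem~\ref{transfer} raises the capacity of this allocator to logarithmic order.

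\section{Theoretical analysis}
In this section we construct sources that work against all functions at once.

\subsection{Upper bound of capacity}
\begin{theorem}\label{attack}
There is an integer $T_{\max}\ge1$ of order $1/(\rho\log(1/\rho))$ with the following property. For each integer $1\le T\le T_{\max}$ there is a source of length at most
\[
(\mu/\rho)^{C\mu/(\rho T)}\log n
\]
against which every $h:\cube\to\cube$ fails with probability at least $1-\varepsilon$. The source presents its items in $T+1$ batches. In particular, taking $T=T_{\max}$,
\[
K_{\rm ad}\le (n/r)^{C\mu\log(\mu n/r)}\log n .
\]
\end{theorem}
The source splits the input coordinates into $T$ random blocks and rewrites one block at a time. At each step it learns the allocator on the subcube in which only that block varies, and moves to a random point with the same predicted output. An output carries only $O(r\log(n/r))$ bits, so a block somewhat larger than this is almost completely randomized. After $T$ steps the item is far from where it began.

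On such a subcube, continuity limits the degree that must be learned to $O(\mu\log(n/r))$. The difficulty is that prediction errors add up over the $T$ steps, while $h$ is approximated at this degree only to constant relative accuracy. We therefore define one global surrogate for $h$ whose restrictions can be learned very accurately. The walk follows the surrogate, and the error between the surrogate and $h$ is paid only at the two ends.

\subsection{Upper bound for separated sources}
When $T$ is large, the items inside one subcube are close to each other. When $T=1$, the source presents independent uniform items followed by one pair, and these are all far apart.

\begin{theorem}\label{separated}
There is a separated source of length at most
\[
\min\big\{(\mu n/r)^{C\mu n/r}\log n,\ (n/r)^{Cr}\big\}
\]
against which every $h$ fails with probability at least $1-\varepsilon$. It uses at most two batches.
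\end{theorem}
Thus, for constant $\mu$ and $\rho$, a single round of feedback already reduces the capacity to $O(\log n)$.

\subsection{Allocators with weaker continuity}
The neural network of \cite{mww} satisfies a relaxed form of continuity, and one may ask how much such relaxations help. Our walk needs only tolerance of random noise at one scale. For $s\in(0,1]$, let $x^s$ be obtained from $x$ by replacing each coordinate, independently with probability $s$, by a uniform bit.

\begin{theorem}\label{noise}
For each $s\in(0,1]$ there is a source of length $n^{C(1+\rho/s)\log(1/\rho)}$ that finds a violation of orthogonality with probability at least $1-\varepsilon$ whenever, for uniform $x$,
\[
\E|h(x)|\le3r\qquad\text{and}\qquad \E\, d_H(h(x),h(x^s))\le cr .
\]
\end{theorem}
For constant $\rho$, an allocator that tolerates a constant rate of random noise in this sense has at most polynomial capacity under feedback, whatever its Lipschitz factor.

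\section{An allocator that withstands feedback}
We now assume $\mu_0\le\mu\le r$. The allocator below has the shape of a Tanner code \cite{tanner}, with random tables in place of local checks.

\subsection{Description of the allocator}
Set
\[
\zeta=\frac{2-b}{8},\quad L=\Big\lceil\frac{6}{a\zeta}\Big\rceil,\quad \mu_0=\frac L\zeta,\quad
w=\Big\lfloor\frac{\zeta\mu}{L}\Big\rfloor,\quad m=\Big\lfloor\frac r{Lw}\Big\rfloor,\quad q=\Big\lfloor\frac nr\Big\rfloor .
\]
Form $r$ disjoint \emph{groups} of $q$ output neurons. Exactly one neuron fires in each group, and neurons outside the groups are silent.

There are $L$ \emph{banks} of $m$ \emph{cells} each. Independently for each bank, partition the $n$ inputs uniformly at random into $m$ \emph{fields}, one per cell, with prescribed sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. The restriction of $x$ to a field is that cell's \emph{view} of $x$.

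Each cell has an independent uniformly random table from views to words in $[q]^w$. The word selects the firing neurons in $w$ groups reserved for that cell. In each group not reserved for any cell, a fixed neuron fires. Finally, relabel the output neurons by a uniform permutation.

\subsection{Proof of SMA functionality}
The wiring ensures that distant items look different to most cells.

\begin{lemma}\label{expansion}
With probability at least $1-2^{-n}$, every set of more than $an$ inputs is disjoint from fewer than $\zeta Lm$ fields.
\end{lemma}

\begin{theorem}\label{construction}
Every realization of this allocator has $|h(x)|=r$ and $d_H(h(x),h(y))\le\mu\, d_H(x,y)$ for all $x,y\in\cube$. It fails with probability at most $(n/r)^{-cr}$ against each of the following:
\begin{enumerate}
\item[(a)] any source of length at most $(n/r)^{c\mu}$;
\item[(b)] any oblivious source of length at most $(n/r)^{cr}$;
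\item[(c)] any source of length at most $\frac13\log n$;
\item[(d)] any separated source of length at most $\min\{2^{c\mu n/r},(n/r)^{cr}\}$.
\end{enumerate}
\end{theorem}
Part (a) is a birthday bound within each cell, and part (c) uses Theorem~\ref{transfer}. Part (d) holds because a separated source cannot discover the fields. It rarely shows a cell the same view twice, and so it receives almost nothing but fresh random words.

Combining the theorems gives the answer to our question.

\begin{corollary}\label{cor}
For $\mu_0\le\mu\le r\le\rho_0n$ and $n\ge n_0$,
\begin{align*}
\max\{(n/r)^{c\mu},\,c\log n\}\ &\le\ K_{\rm ad}\ \le\ (n/r)^{C\mu\log(\mu n/r)}\log n,\\
\min\{2^{c\mu n/r},\,(n/r)^{cr}\}\ &\le\ K_{\rm sep}\ \le\ \min\{(\mu n/r)^{C\mu n/r}\log n,\,(n/r)^{Cr}\},
\end{align*}
while $K_{\rm obl}\ge(n/r)^{cr}$. Since $K_{\rm ad}\le K_{\rm sep}$, both are $\Theta(\log n)$ when $\mu$ and $r/n$ are constant.
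\end{corollary}
For example, take $\mu$ constant and $r=\sqrt n$. Then $\log K_{\rm sep}$ is $\sqrt n$ up to a logarithmic factor, while $\log K_{\rm ad}=O(\log^2n)$. Each table of our allocator then has $2^{\Theta(\sqrt n)}$ independent entries, and an item reveals one of them. The source of Theorem~\ref{attack} defeats the allocator after seeing a vanishing fraction of every table.

\section{Conclusion and open questions}
We have defined the capacity of a stable memory allocator under feedback and determined its logarithm up to polylogarithmic factors. Without feedback, a constant Lipschitz factor is compatible with exponential capacity. With feedback, the Lipschitz factor must be nearly as large as the logarithm of the capacity. A theory that wants both strong continuity and large capacity must therefore restrict how items are formed, or let the allocator change as it is used.

Two questions remain. First, for general parameters our exponents differ by a factor $\log(\mu n/r)$, and we do not know whether $K_{\rm ad}\le(n/r)^{O(\mu)}\log n$. Second, our sources use exhaustive search between batches. It would be interesting to know how much capacity survives when items are formed by simple operations such as unions of earlier outputs.

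\section*{Appendix}

\subsection*{Proof of Theorem~\ref{transfer}}
\begin{proof}
Write $h=\pi\circ h_0$ with $h_0\sim\mathcal H$, and fix the coins of the source. The first $i-1$ answers divide the neurons into $2^{i-1}$ possibly empty classes according to firing history. Given $h_0$ and these answers, $\pi$ is uniform among the permutations consistent with them. Hence the next answer is uniform among the vectors with a prescribed number of ones in each class. These numbers depend only on $h_0$ and $x_1,\dots,x_i$.

We can therefore generate the answers from these numbers and from coins independent of $h_0$, without changing the joint law of $h_0$ and the items. Fix those coins too. The set of items is now a function of fewer than $2^K$ integers in $\{0,\dots,n\}$. It thus belongs to a family of at most $(n+1)^{2^K}$ sets that does not depend on $h_0$. Each of these sets is served by $h_0$ except with probability $K^2\varepsilon_0$, and $h$ serves the same sets as $h_0$. A union bound finishes the proof.
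\end{proof}

\subsection*{Lemmas for the upper bounds}
We use the Fourier expansion $f=\sum_S\hat f(S)\chi_S$ under the uniform measure. The noise operator $P_sf(x)=\E f(x^s)$ multiplies $\hat f(S)$ by $(1-s)^{|S|}$. We need the hypercontractive inequality \cite[Chapter 9]{odonnell} in the form
\begin{equation}\label{hyper}
\|F^{\le k}\|_2^2\le3^k\|F\|_{4/3}^2\le 3^k\,\|F\|_2^2\,\Pr[F\ne0]^{1/2},
\end{equation}
where $F^{\le k}$ is the part of $F$ of degree at most $k$. The second step is H\"older's inequality.

Given a parameter $u\ge2$, put $\eta=u^{-4}$ and
\[
N(f)=\eta^{-1}\,\E|f(x)-f(x^\eta)| .
\]
This is a translation-invariant seminorm and $P_s$ is an average of translations, so $N(P_sf)\le N(f)$. If $f_z$ is obtained by fixing the coordinates outside a set $A$ to a uniform string $z$, then
\begin{equation}\label{restrict}
\E_zN(f_z)\le2N(f).
\end{equation}
To see this, let $U$ contain each coordinate independently with probability $\eta$. Obtain $x'$ from $x$ by resampling $U\cap A$, and $x''$ from $x$ by independently resampling $U$. Both $(x,x'')$ and $(x',x'')$ are distributed as $(x,x^\eta)$, so the triangle inequality gives \eqref{restrict}.

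The first lemma adapts the method of random partitions and hypercontractivity of \cite{kklms}. We prove it because we need real-valued functions, sensitivity at a single noise rate, and explicit dependence on the error.

\begin{lemma}\label{sparse}
Let $f:\{0,1\}^V\to[-1,1]$, let $d\ge1$ be an integer, and put $\tau=(ud)^{-23d}$. Then
\[
\sum_{|S|\le d,\ \hat f(S)^2\le\tau}\hat f(S)^2\le\frac{13d^{11}(1+N(f))}{u}.
\]
\end{lemma}
\begin{proof}
Put $\tau_k=u^{5-9k}k^{-23k}$. Let $W_d(f)$ be the sum of $\hat f(S)^2$ over the sets with $1\le|S|\le d$ and $\hat f(S)^2\le\tau_{|S|}$. We have $\tau\le\tau_k$ for $1\le k\le d$, and the empty set contributes at most $\tau\le1/u$ to the sum in the lemma. It therefore suffices to prove, by induction on $d$, that
\[
W_d(f)\le C_d(1+N(f))/u,\qquad C_d=12d^{11}.
\]

\textbf{Degree one.} Let $U$ be as above. Let $\lambda_U$ be the sum of $\hat f(\{i\})\chi_{\{i\}}$ over those $i\in U$ with $\hat f(\{i\})^2\le\tau_1=\eta$. If $x'$ is obtained from $x$ by resampling $U$, then
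\[
\eta W_1(f)=\E\big[(f(x)-f(x'))\lambda_U(x)\big]\le u^{-1}\E|f(x)-f(x')|+2u^3\,\E\lambda_U(x)^4 .
\]
The inequality follows by separating the cases $|\lambda_U|\le1/u$ and $|\lambda_U|>1/u$. Moreover $\E_x\lambda_U^4\le3\|\lambda_U\|_2^4$ and $\E_U\|\lambda_U\|_2^4\le\eta^2+\eta\tau_1=2\eta^2$. Hence $W_1(f)\le(N(f)+12)/u$.

\textbf{Inductive step.} Let $d\ge2$ and $d'=\lfloor3d/4\rfloor$. Given a partition $V=A\cup B$, call a set $S$ with $|S|\ge2$ \emph{balanced} if $|S|/4\le|S\cap A|\le3|S|/4$. Under a uniform partition this has probability at least $\frac12$, by Chebyshev's inequality for $|S|\ge8$ and by inspection for $2\le|S|\le7$. Fix a partition with $W_d(f)\le W_1(f)+2\Sigma$, where $\Sigma$ is the contribution of the balanced sets to $W_d(f)$.

For $X\subseteq A$ and $z\in\{0,1\}^B$, put $F_X(z)=\widehat{f_z}(X)$ and
\[
\nu(X)=\|F_X\|_2^2=\sum_{Y\subseteq B}\hat f(X\cup Y)^2 .
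\]
Then $\sum_X\nu(X)\le1$. Call a set $X$ of size $i\in[1,d']$ \emph{light} if $\nu(X)\le\sigma_i$, where $\sigma_i=\tau_i3^{-6i}u^{-2}$.

For light $X$, write $F_X=F_X'+F_X''$ with $F_X'=F_X\mathbf 1[F_X^2\le\tau_i]$. By Markov's inequality, $\Pr[F_X''\ne0]\le3^{-6i}u^{-2}$. A balanced set with $S\cap A=X$ has $|S\cap B|\le3i$. By \eqref{hyper}, the total weight of these sets is at most
\[
\|F_X^{\le3i}\|_2^2\le2\|F_X'\|_2^2+2\nu(X)/u .
\]
Sum over light $X$, and apply the inductive hypothesis and \eqref{restrict}. The result is at most
\[
2\,\E_zW_{d'}(f_z)+2/u\le\big(4C_{d'}(1+N(f))+2\big)/u .
\]
Define weights $\nu'(Y)$ and lightness for $Y\subseteq B$ symmetrically. The same bound holds for the balanced sets whose part in $B$ is light.

It remains to consider balanced sets $S=X\cup Y$ in which neither part is light. Let $|X|=i$, $|Y|=i'$ and $k=i+i'$. Since $i,i'\le3k/4$ and $(4/3)^{23}>3^6$,
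\[
\frac{\nu(X)\nu'(Y)}u\ge\frac{\sigma_i\sigma_{i'}}u\ge u^{5-9k}\,3^{-6k}(3k/4)^{-23k}\ge\tau_k .
\]
These sets thus contribute at most $\sum_{X,Y}\nu(X)\nu'(Y)/u\le1/u$ to $\Sigma$. Altogether,
\[
W_d(f)\le(16C_{d'}+22)(1+N(f))/u .
\]
Finally $16C_{d'}+22\le18C_{d'}\le C_d$, because $(4/3)^{11}>18$.
\end{proof}

We next define the surrogate. Fix $h:\cube\to\cube$ and $s,p\in(0,1]$, and put
\[
\ell=\lceil\log(2/\rho^3)\rceil,\qquad d=\lceil6p/s\rceil+2\ell,\qquad
\phi(\alpha)=\Pr[\mathrm{Bin}(\ell,\alpha)>\ell/2]=\sum_{i=0}^{\ell}\phi_i\alpha^i .
\]
Expanding the binomial probabilities shows that $\Lambda=\sum_i|\phi_i|$ satisfies $1\le\Lambda\le3^\ell$. Define $g:\cube\to\mathbb R^n$ coordinatewise by $g_j=\phi(P_s)h_j$.

A \emph{random subcube of density $p$} has a set $J$ of free coordinates, containing each coordinate independently with probability $p$. Its other coordinates are fixed uniformly.

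\begin{lemma}\label{surrogate}
We have $\E\|g(x)-h(x)\|_2^2\le\E\, d_H(h(x),h(x^s))$. For each $j$ and a random subcube $R$ of density $p$,
\[
\E_R\sum_{|S|>d}\widehat{g_j|_R}(S)^2\le\rho^6/4 .
\]
\end{lemma}
\begin{proof}
Write $\alpha_U=(1-s)^{|U|}$. Markov's inequality gives $0\le1-\phi(\alpha)\le\min\{1,2(1-\alpha)\}$. Hence
\[
\|g_j-h_j\|_2^2\le2\sum_U\hat h_j(U)^2(1-\alpha_U)=\Pr[h_j(x)\ne h_j(x^s)],
\]
and summing over $j$ proves the first claim.

The expectation in the second claim equals
\[
\sum_U\hat h_j(U)^2\,\phi(\alpha_U)^2\,\Pr[|U\cap J|>d].
\]
If $|U|\ge3/s$, then $\alpha_U<1/16$ and $\phi(\alpha_U)\le2^\ell\alpha_U^{\ell/2}\le2^{-\ell}$. Otherwise,
\[
\Pr[|U\cap J|>d]\le2^{-d}(1+p)^{|U|}\le2^{-d}e^{3p/s}\le4^{-\ell}.
\]
By Parseval's identity the sum is at most $4^{-\ell}\le\rho^6/4$.
\end{proof}

From now on take $u=\lceil180\cdot9^\ell d^{11}\mu\rho^{-6}\rceil$, so that $u=(\mu d/\rho)^{O(1)}$, and recall that $\eta=u^{-4}$. The next procedure is the low-degree algorithm of \cite{lmn}, with small estimates discarded as in \cite{ei}.

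\begin{lemma}\label{learn}
There is a procedure that, given a subcube $R$, evaluates $h$ at one batch of $M$ random points and returns $g^R:R\to\mathbb R^n$. For a random subcube $R$ of density $p$ and a fresh uniform point $y\in R$,
\[
\E\|g^R(y)-g(y)\|_1\le\rho^3n .
\]
For arbitrary $h$ one can take $M=n^{O(d)}$. One can take $M=(\mu d/\rho)^{O(d)}\log n$ if
\begin{equation}\label{fine}
\E\, d_H(h(x),h(x^\eta))\le2\mu\eta n .
\end{equation}
If $R$ is the whole cube, the $M$ points are independent and uniform.
\end{lemma}
\begin{proof}
The functions $f_j=g_j|_R/\Lambda$ take values in $[-1,1]$. Choose $z$ uniformly in $R$, choose $i$ with probability $|\phi_i|/\Lambda$, and obtain $z'$ from $z$ by $i$ successive applications of noise of rate $s$ to all $n$ coordinates. For all $j$ and all $S\subseteq J$, the variable
\[
\operatorname{sgn}(\phi_i)\,h_j(z')\,\chi_S(z)\in[-1,1]
\]
has mean $\hat f_j(S)$. There are at most $n(n+1)^d$ coefficients with $|S|\le d$. By Hoeffding's inequality, $M=O(\xi^{-2}(d\log n+\log u))$ independent samples estimate all of them within $\xi$, except with probability $1/u$.

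Suppose that \eqref{fine} holds. Take $\xi=\tau/3$, with $\tau$ as in Lemma~\ref{sparse}. Keep only the estimates of absolute value greater than $2\xi$, form the corresponding polynomial, and clip it to $[-1,1]$. Call the result $\tilde f_j$, and set $g_j^R=\Lambda\tilde f_j$.

Assume that all estimates are accurate. Fewer than $1/\tau$ coefficients of $f_j$ have square greater than $\tau$. Those of degree at most $d$ are all kept, with total squared error at most $\xi^2/\tau\le1/u$. Every other coefficient incurs an error of at most its own absolute value, since it can be kept only if that value exceeds $\xi$. Clipping does not increase the error. The event of an inaccurate estimate adds at most $4/u$ to the expected squared error. Lemma~\ref{sparse} therefore gives, for fixed $R$,
\[
\E\|\tilde f_j-f_j\|_2^2\le\sum_{|S|>d}\hat f_j(S)^2+\frac{18d^{11}(1+N(f_j))}{u}.
\]
We have $N(g_j/\Lambda)\le N(h_j)$. By \eqref{restrict} and \eqref{fine}, the average of $N(f_j)$ over $j$ and $R$ is then at most $4\mu$. With Lemma~\ref{surrogate},
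\[
\frac1n\,\E\|g^R(y)-g(y)\|_2^2\le\frac{\rho^6}4+\frac{90\cdot9^\ell d^{11}\mu}{u}\le\rho^6 .
\]
The Cauchy--Schwarz inequality gives the claim.

For arbitrary $h$, keep all estimates and take $\xi=(u(n+1)^d)^{-1/2}$. The term $18d^{11}(1+N(f_j))/u$ is replaced by $5/u$, and the conclusion is the same.
\end{proof}

We now describe the walk. Choose a constant $\beta\in(0,1/9]$ with
\[
\frac{19\beta}{b}+\frac{2\beta}{1-H(a)}\le\frac\varepsilon2,
\]
and set $T_{\max}=\lfloor\beta/H(5\rho)\rfloor$. We take $n_0\ge1/\beta$, and we take $\rho_0\le\beta/2$ small enough that $T_{\max}\ge1$.

\begin{lemma}\label{walk}
Let $1\le T\le T_{\max}$ and $p=1/T$. Suppose that
\begin{equation}\label{coarse}
\E|h(x)|\le3r,\qquad \E\, d_H(h(x),h(x^s))\le\beta r .
\end{equation}
Then $T$ successive calls to a procedure with the guarantee of Lemma~\ref{learn} produce points $y_0,y_T$ such that, with probability at least $1-\varepsilon/2$,
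\[
d_H(y_0,y_T)>an\qquad\text{and}\qquad d_H(h(y_0),h(y_T))\le br .
\]
Each of $y_0,y_T$ is uniform and independent of the coins used in the calls.
\end{lemma}
\begin{proof}
Assign each coordinate independently and uniformly to one of the blocks $J_1,\dots,J_T$. Choose $\theta$ uniformly in $[\frac13,\frac23]$, and choose independent coins $\omega_1,\dots,\omega_T$ for the calls. Let $\omega$ denote all of these choices. Define binary vectors $Q(y)$ and $Q_t(y)$ by
\[
Q(y)_j=\mathbf 1[g_j(y)>\theta],\qquad Q_t(y)_j=\mathbf 1[g_j^{R}(y)>\theta],
\]
where $R$ is the subcube through $y$ with free set $J_t$, and $g^R$ is computed with coins $\omega_t$. Given $\omega$, these are fixed functions on the whole cube.

Start at a uniform point $y_0$. At step $t$, let $R_t$ be the subcube through $y_{t-1}$ with free set $J_t$. One call determines $Q_t$ on $R_t$. Choose $y_t$ uniformly from
\[
\{y\in R_t:\ Q_t(y)=Q_t(y_{t-1})\}.
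\]
Given $\omega$, each step resamples the point within its class of a fixed partition of the cube. Hence every $y_t$ is uniform and independent of $\omega$.

\textbf{The outputs stay close.} Let $y$ be uniform and independent of $\omega$. If $Q(y)_j\ne h_j(y)$, then $|g_j(y)-h_j(y)|\ge\frac13$. Also, the probability that $\theta$ separates two given numbers is at most three times their distance. Lemmas~\ref{surrogate} and~\ref{learn} thus give
\begin{equation}\label{errors}
\E\, d_H(Q(y),h(y))\le9\beta r,\qquad \E\, d_H(Q_t(y),Q(y))\le3\rho^2r .
\end{equation}
Since $Q_t(y_t)=Q_t(y_{t-1})$, it follows that $\E\, d_H(Q(y_{t-1}),Q(y_t))\le6\rho^2r$. Using $T\le\beta/(5\rho)$,
\[
\E\, d_H(h(y_0),h(y_T))\le18\beta r+6T\rho^2r\le19\beta r .
\]
This distance exceeds $br$ with probability at most $19\beta/b$.

\textbf{The inputs move apart.} Let $\Ent$ denote Shannon entropy. By \eqref{coarse} and \eqref{errors}, $\E|Q_t(y_{t-1})|\le5r$. Subadditivity and concavity give $\Ent(Q_t(y_{t-1}))\le nH(5\rho)$. Therefore
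\[
\Ent(y_t\mid y_{t-1},\omega)=\Ent\big(y_{t-1}\mid R_t,Q_t(y_{t-1}),\omega\big)\ge\E|J_t|-nH(5\rho),
\]
where both entropies equal the expected logarithm of the size of the class. The blocks are disjoint, so $y_0$, $y_T$ and $\omega$ determine the whole path. By the chain rule and the Markov property,
\[
\Ent(y_T\mid y_0,\omega)=\sum_{t=1}^T\Ent(y_t\mid y_{t-1},\omega)\ge n-TnH(5\rho)\ge(1-\beta)n .
\]
Let $\psi=\Pr[d_H(y_0,y_T)\le an]$. A ball of radius $an$ has at most $2^{H(a)n}$ points, so the same entropy is at most $1+\psi H(a)n+(1-\psi)n$. Thus $\psi\le2\beta/(1-H(a))$, and the choice of $\beta$ completes the proof.
\end{proof}

\subsection*{Proofs of Theorems~\ref{attack}, \ref{separated} and~\ref{noise}}
Let $\bar h$ equal $h$ on items and $0$ elsewhere. A source can evaluate $\bar h$ at any point by presenting at most one item. The non-items have measure at most $e^{-2(1/2-\kappa)^2n}$.

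\begin{proof}[Proof of Theorem~\ref{attack}]
Take $s=\beta\rho/(2\mu)$ and $p=1/T$. Since $1/(\rho T)\ge\log(1/\rho)$, we have $d=O(\mu/(\rho T))$ and $u=(\mu/\rho)^{O(1)}$. In particular $\eta\ge n^{-O(1)}$, so for $n\ge n_0$ the non-items have measure at most $\min\{\eta,\varepsilon\}/4$. Also $\eta\le\rho^6/\mu\le s\le\rho$.

The source runs the walk of Lemma~\ref{walk} on $\bar h$, using $M=(\mu d/\rho)^{O(d)}\log n$, and then presents $y_0$ and $y_T$. To its first batch it adds $\lceil4\eta^{-1}\ln(1/\varepsilon)\rceil$ independent uniform test points. It always skips non-items. Its length is $(\mu/\rho)^{O(d)}\log n$, as required.

Call an item \emph{bad} if $h$ violates stability or continuity at it. If the bad items have measure greater than $\eta/4$, then a test point is bad with probability at least $1-\varepsilon$, and $h$ fails.

Otherwise, the bad items and the non-items together have measure at most $\eta/2$. Then $\E|\bar h(x)|\le2r+\eta n\le3r$, and for every $\sigma\in[\eta,1]$,
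\[
\E\, d_H(\bar h(x),\bar h(x^\sigma))\le\mu\sigma n/2+\eta n\le2\mu\sigma n .
\]
Taking $\sigma=\eta$ and $\sigma=s$ gives \eqref{fine} and \eqref{coarse} for $\bar h$. By Lemma~\ref{walk}, with probability at least $1-\varepsilon$ the points $y_0,y_T$ are both items and violate orthogonality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{separated}]
Consider two sources. The first is that of Theorem~\ref{attack}, with $T=1$ and with $\varepsilon/2$ in place of $\varepsilon$. Apart from the pair $(y_0,y_1)$, any two of its points are independent and uniform.

The second presents $K_0=\lfloor2^{nH(2\rho)}\rfloor+1\le(n/r)^{Cr}$ independent uniform points. There are fewer than $K_0$ vectors of weight at most $2r$, so either one of these points violates stability or two have the same output.

Use the shorter source, and stop it if it is about to present an item within distance $an$ of an earlier one. The probability that one of its points is a non-item, or that one of the independent pairs is within distance $an$, is at most
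\[
K_0\,e^{-2(1/2-\kappa)^2n}+K_0^2\,2^{-(1-H(a))n}.
\]
This is below $\varepsilon/2$ when $\rho_0$ is small and $n_0$ is large. Outside this event the source can be stopped only when $y_1$ is close to $y_0$. That case is excluded when the walk succeeds, and it does not affect the test points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{noise}]
Take $c=\beta/2$. Passing from $h$ to $\bar h$ increases the expected distance by at most $2ne^{-2(1/2-\kappa)^2n}\le\beta r/2$, so $\bar h$ satisfies \eqref{coarse}. Apply Lemma~\ref{walk} with $T=T_{\max}$ and $M=n^{O(d)}$, and present $y_0$ and $y_T$. Here $p=O(\rho\log(1/\rho))$, so $d=O((1+\rho/s)\log(1/\rho))$.
\end{proof}

\subsection*{Proof of Theorem~\ref{construction}}
Every field has between $n/(2m)$ and $2n/m$ inputs. The parameters satisfy
\[
\zeta\mu/2\le Lw\le\zeta\mu,\qquad (1-\zeta)r\le Lmw\le r,\qquad n/m\ge Lw\,n/r .
\]
We take $\rho_0$ small enough that $q^{\zeta^2/8}\ge2$ and $e^{an/(16m)}\ge4eL/a$.

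\begin{proof}[Proof of Lemma~\ref{expansion}]
Fix a set $\Delta$ of more than $an$ inputs. The union of $i$ given fields of one bank is a uniform set of at least $in/(2m)$ inputs, so it misses $\Delta$ with probability at most $e^{-ain/(2m)}$. The banks are independent. Hence a given collection of at least $\zeta Lm$ fields misses $\Delta$ with probability at most $e^{-a\zeta Ln/2}\le e^{-3n}$. There are at most $4^n$ choices of $\Delta$ and the collection, and $4^ne^{-3n}\le2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{construction}]
One neuron fires in each group, so $|h(x)|=r$. Flipping one input changes $L$ views, and hence at most $2Lw\le\mu$ outputs. It remains to check orthogonality. Let $K$ be the length of the source.

\textbf{Part (a).} Let $K\le q^{\zeta w/4}$. For each cell draw $K$ independent uniform words in advance, and give the $i$-th word to the $i$-th distinct view that the cell receives. This simulates the tables exactly.

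Call a cell \emph{spoiled} if two of its $K$ words agree in at least $\zeta w$ positions. Cells are spoiled independently, each with probability at most $K^22^wq^{-\zeta w}\le q^{-\zeta w/4}$. So at least $\zeta Lm$ cells are spoiled with probability at most
\[
2^{Lm}q^{-\zeta^2Lmw/4}\le q^{-\zeta^2r/16}.
\]
Suppose that this does not happen and that the event of Lemma~\ref{expansion} holds. Two presented items at distance greater than $an$ then have different views in more than $(1-2\zeta)Lm$ unspoiled cells. Their outputs differ in more than $(1-2\zeta)(1-\zeta)Lmw\ge(1-4\zeta)r$ groups, so the output distance exceeds $2(1-4\zeta)r=br$. Since $q^r\le2^n$, the failure probability is at most $\varepsilon_0=2q^{-\zeta^2r/16}$.

\textbf{Part (b).} By the case $K=2$ of the argument above, a fixed pair violates orthogonality with probability at most $\varepsilon_0$. An oblivious source therefore causes failure with probability at most $K^2\varepsilon_0$.

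\textbf{Part (c).} If $r<\sqrt n$, then $q^{\zeta w/4}\ge\log n$ for large $n$, and the proof of part (a) applies. If $r\ge\sqrt n$, Theorem~\ref{transfer} bounds the failure probability by $K^2(n+1)^{n^{1/3}}\varepsilon_0$, which is at most $\sqrt{\varepsilon_0}$ for large $n$.

\textbf{Part (d).} Let $K\le\min\{e^{an/(16m)},q^{\zeta r/8}\}$. Draw an independent uniform word $Z_{v,i}$ for each cell $v$ and each time $i\le K$. If the view of $x_i$ at $v$ is new, give it the word $Z_{v,i}$. Otherwise reuse the word given earlier, and say that $v$ \emph{repeats} at time $i$. This again simulates the tables exactly.

Let $k=\lceil am/4\rceil$. We first bound the probability that at least $k$ cells repeat. Fix the words, the output permutation and the coins of the source, so that only the fields are random. If at least $k$ cells repeat, order them by the time of their first repeat, breaking ties in a fixed way. Record the first $k$ as a list of triples $(v_j,i_j,i_j')$. Here $v_j$ first repeats at time $i_j$, with the view it had at time $i_j'<i_j$. The number of possible lists is at most
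\[
\binom{Lm}{k}K^{2k}\le(4eL/a)^kK^{2k}.
\]

Fix one list and define a modified run, with items $\tilde x_1,\tilde x_2,\dots$. At time $i$, the cells $v_j$ with $i_j\le i$ follow the rule above, and every other cell $v$ answers $Z_{v,i}$. Thus $\tilde x_i$ depends only on the fields of those $v_j$ with $i_j<i$. If the fixed list is the true one, then by induction $\tilde x_i=x_i$ for all $i\le i_k$. In that case, for every $j$, the item $\tilde x_{i_j}$ is presented and the field of $v_j$ misses the set $\Delta_j$ on which $\tilde x_{i_j}$ and $\tilde x_{i_j'}$ differ.

Expose the fields of $v_1,\dots,v_k$ in order. The first $j-1$ of them determine whether $\tilde x_{i_j}$ is presented, and if so they determine $\Delta_j$. Since the source is separated, $|\Delta_j|>an$. These earlier fields cover at most $(k-1)\cdot2n/m\le an/2$ inputs. The field of $v_j$ is a uniform subset of the inputs still unused in its bank, and at least a fraction $a/2$ of those lie in $\Delta_j$. It therefore misses $\Delta_j$ with conditional probability at most $e^{-an/(4m)}$. Summing over lists, at least $k$ cells repeat with probability at most
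\[
\big((4eL/a)\,K^2e^{-an/(4m)}\big)^k\le e^{-ank/(16m)}\le e^{-a^2n/64}.
\]

Outside this event, at most $am/4\le\zeta Lm$ cells ever repeat, and every other cell $v$ answers $Z_{v,i}$ at time $i$. For $i\ne i'$, the concatenated words $(Z_{v,i})_v$ and $(Z_{v,i'})_v$ agree in at least $\zeta r$ positions with probability at most $2^rq^{-\zeta r}$. The probability that this happens for some pair is at most $K^22^rq^{-\zeta r}\le q^{-\zeta r/2}$. When it does not happen, any two outputs differ in more than
\[
(1-\zeta)Lmw-\zeta r\ge(1-3\zeta)r
\]
groups, so their distance exceeds $br$.

Finally, $q\ge\sqrt{n/r}$, $w=\Theta(\mu)$, $n/m=\Omega(\mu n/r)$ and $n\le(n/r)^r\le2^n$. The bounds in all four parts therefore take the stated form for a small enough $c$.
\end{proof}

\end{document}
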